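\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{ther}{Theorem}
\newtheorem{deft}{Definition}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\LQ}{\Lambda_Q}

\begin{document}
\title{On the Duals of Polar Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polar lattices are known to be good for Gaussian channel coding and for mean-square quantization. We ask whether their duals are also good, as the duals of random lattices are, and prove that they are not. Consider the polar lattice quantizer with a fixed design variance on the one-dimensional binary partition chain. As the dimension grows, its dual stays at least a factor $8/e^2$ (0.34 dB) away from the Poltyrev limit, even under maximum-likelihood decoding, and the normalized second moment of the dual stays bounded away from $\frac{1}{2\pi e}$. The same holds for the duals of all lattices that reach the Poltyrev limit by multistage decoding along a fixed self-similar partition chain. For the polar lattice quantizer, the decoding loss of the dual is at most $4/e$ (1.68 dB). We also determine the exponential growth rate of the number of lattice points in a centered ball, and find that it is the same for this lattice and its dual. Finally, the quantizer is not good for any $p$-th power distortion with $1\le p<\infty$ and $p\neq2$.
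\end{abstract}

\section{Introduction}
Good lattices tend to have good duals. In low dimensions this pattern led Conway and Sloane to conjecture that the best lattice quantizer is the dual of the densest lattice packing \cite{CS}, although better quantizers were later found in dimensions 9 and 10 \cite{AE}. In high dimensions the pattern holds for random lattices. With high probability, a Haar-random lattice reaches the Poltyrev limit of the Additive White Gaussian Noise (AWGN) channel \cite{Poltyrev} and is good for covering, hence for quantization, in any given norm \cite{ORW}. Its dual is again Haar-random. The dual also has a direct use in lattice coding, because its theta series is the flatness factor of the original lattice \cite{LLBS}.

Polar lattices are an explicit substitute for such random ensembles. They combine polar codes \cite{Arikan} with the multilevel construction of Forney, Trott and Chung \cite{FTC}. Depending on the choice of information sets, they are AWGN-good \cite{LYLW} or achieve the Gaussian rate-distortion bound \cite{LSL}. Liu, Lyu, Ling and Bai \cite{LLLB} showed that the lattice $\LQ$ of the latter construction is quantization-good, and a chained version with both properties was given in \cite{Simul}. To our knowledge, the goodness of the dual lattices has not been examined. We prove the following for a fixed design variance and growing dimension.
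\begin{itemize}
\item The dual $\LQ^*$ is neither AWGN-good nor quantization-good. Its error probability tends to one at every volume-to-noise ratio (VNR) below $16\pi/e\approx18.49$, whereas the Poltyrev limit is $2\pi e\approx17.08$. The obstruction applies to multilevel lattices in general, whatever their component codes, when they reach the Poltyrev limit by multistage decoding along a fixed self-similar chain (Theorem \ref{thm:dual}).
\item The error probability of $\LQ^*$ vanishes at every VNR above $8\pi$. The flatness factor of $\LQ$ vanishes at every VNR below $2\pi$, which is the optimal range (Theorem \ref{thm:flat}).
\item The numbers of points of $\LQ$ and $\LQ^*$ in centered balls have the same exponential growth rate, which we compute. It is the largest that a quantization-good lattice can have (Theorem \ref{thm:count}).
\item Among the $p$-th power distortions with $1\le p<\infty$, the lattice $\LQ$ is good only for $p=2$ (Theorem \ref{thm:lp}).
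\end{itemize}

The closest earlier results concern binary codes. Renes \cite{Renes} related the performance of a code on a channel to that of the dual code on a dual channel, whose output is in general quantum. Polar codes are not universal under successive cancellation \cite{HKU}, but those designed for the binary symmetric channel are universal under maximum-likelihood decoding \cite{Sasoglu}. In contrast, our negative results hold for the optimal decoder and quantizer. On the lattice side, the secrecy of polar lattices was established through information leakage rather than the flatness factor \cite{LYL}. The thresholds $2\pi$ and $2\pi e$ for the $L^\infty$ and Kullback--Leibler flatness factors were attained by random ensembles in \cite{LLBS} and \cite{LLB}. The decoding error probability of a lattice was compared with the smoothing parameter of its dual in \cite{CDLP}.

Sect.~II recalls polar lattices and collects the facts about $\LQ$ that we need. Sect.~III contains the main argument on duals. Theta series are treated in Sect.~IV and other distortion measures in Sect.~V. Sect.~VI concludes, and the proofs are in the Appendix.

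\emph{Notation:} Entropies and capacities are in nats, except that the capacity $I(W)$ of a binary-input channel is in bits. We write $[L:M]$ for the index of a sublattice $M$ in $L$, and $K^t$ for the orthogonal sum of $t$ copies of $K$. The coordinate subspace indexed by a set $S$ is $\RR^S$. The Gaussian tail function is $\mathsf{Q}(\cdot)$. Limits refer to $N\to\infty$ unless stated otherwise.

\section{Preliminaries of Polar Lattices}

\subsection{Polar Codes}
Let $N=2^m$, and let $\mathbf g_i\in\{0,1\}^N$ be the rows of $G_N=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes m}$, indexed lexicographically by $i=(b_1,\dots,b_m)\in\{0,1\}^m$. For a binary-input memoryless symmetric channel $W$, the $i$-th subchannel is $W^i=(\cdots(W^{b_1})^{b_2}\cdots)^{b_m}$. The capacities of the subchannels average to $I(W)$. The Bhattacharyya parameter $Z=Z(W)$ satisfies \cite{Arikan,Source,MHU}
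\begin{equation}\label{eq:Z}
Z\sqrt{2-Z^2}\le Z(W^0)\le 2Z-Z^2,\qquad Z(W^1)=Z^2,\qquad 1-Z\le I(W)\le1-Z^2 .
\end{equation}
Let $Z_k$ be the parameter after $k$ uniformly random steps. By \cite[Lem.~6 and the proof of Thm.~2]{MHU}, there are constants $c_1,\rho>0$, independent of $W$, such that
\begin{equation}\label{eq:rough}
\E\sqrt{Z_k(1-Z_k)}\le c_12^{-\rho k}.
\end{equation}

\subsection{Lattices, Duals and Flatness Factor}
Let $\Lambda\subset\RR^n$ be a lattice of volume $V(\Lambda)$. Its dual $\Lambda^*=\{y:\langle y,\lambda\rangle\in\ZZ\text{ for all }\lambda\in\Lambda\}$ has volume $1/V(\Lambda)$. The VNR is $\gamma_\Lambda(\sigma)=V(\Lambda)^{2/n}/\sigma^2$. We write $P_e[\Lambda,\gamma]$ for the probability that Gaussian noise of VNR $\gamma$ leaves the Voronoi region. For $U$ uniform modulo $\Lambda$, put
\[
G_p(\Lambda)=\frac{\E\min_{\lambda\in\Lambda}\|U-\lambda\|_p^p}{nV(\Lambda)^{p/n}},\qquad
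g_p=\frac{1}{pe\,\big(2\Gamma(1+1/p)\big)^p}.
\]
The maximum entropy bound gives $G_p(\Lambda)\ge g_p$. Here $G_2$ is the normalized second moment and $g_2=\frac1{2\pi e}$.

\begin{deft}
A sequence of lattices $L_N\subset\RR^N$ is AWGN-good if $P_e[L_N,\gamma]\to0$ for every $\gamma>2\pi e$. It is good for the $p$-th power distortion if $G_p(L_N)\to g_p$, and quantization-good if this holds for $p=2$.
\end{deft}

Let $f_\sigma$ be the Gaussian density with variance $\sigma^2$ per coordinate, and let $h(\sigma^2)=\frac12\ln(2\pi e\sigma^2)$. The periodization $f_{\sigma,\Lambda}(x)=\sum_{\lambda\in\Lambda}f_\sigma(x-\lambda)$ is a density on $\RR^n/\Lambda$, with differential entropy $h(\Lambda,\sigma^2)$. The capacity of the mod-$\Lambda$ channel \cite{FTC} and the flatness factor \cite{LLBS} are
\begin{align}
C(\Lambda,\sigma^2)&=\ln V(\Lambda)-h(\Lambda,\sigma^2),\notag\\
\epsilon_\Lambda(\sigma)&=\max_x|V(\Lambda)f_{\sigma,\Lambda}(x)-1|=V(\Lambda)f_{\sigma,\Lambda}(0)-1=\sum_{y\in\Lambda^*\setminus\{0\}}e^{-2\pi^2\sigma^2\|y\|^2}.\label{eq:flat}
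\end{align}
The capacity is the divergence of $f_{\sigma,\Lambda}$ from the uniform density. Since $\int_{\RR^n/\Lambda}f_{\sigma,\Lambda}^2=f_{\sqrt2\sigma,\Lambda}(0)$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
C(\Lambda,\sigma^2)\le\epsilon_\Lambda(\sqrt2\,\sigma).
\end{equation}

\subsection{Polar Lattice Quantizer $\LQ$}
Fix $0<\beta<\frac12$ and a design variance $\sigma^2$, which is denoted by $\tilde\sigma_\Delta^2$ in \cite{LLLB}. Let $q=\lceil m/2\rceil$ and use the chain $2^{-q}\ZZ/\cdots/\ZZ/\cdots/2^q\ZZ$. For $-q\le j<q$, the partition channel $W_j$ maps a bit $b$ to $2^jb+X \bmod 2^{j+1}$, where $X\sim f_\sigma$. The information sets of \cite{LLLB} are
\[
\mathcal I_j=\big\{i:\ Z(W_j^i)<1-2^{-N^\beta}\big\}.
\]
They increase with $j$, because $W_j$ is degraded with respect to $W_{j+1}$ \cite{LYLW}. The vectors $\mathbf g_i$ form a basis of $\ZZ^N$, so Construction D yields
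\begin{equation}\label{eq:LQ}
\LQ=\sum_i\delta_i\ZZ\,\mathbf g_i,\qquad \delta_i=2^{\,q-|\{j:\ i\in\mathcal I_j\}|}.
\end{equation}

\begin{lem}\label{lem:LQ}
The lattice $\LQ$ has the following properties.
\begin{enumerate}
\item[(a)] $\gamma_{\LQ}(\sigma)\to2\pi e$. For every fixed $\delta\in\{2^j:j\in\ZZ\}$,
\[
\tfrac1N\ln[\LQ+\delta\ZZ^N:\delta\ZZ^N]\to C(\delta\ZZ,\sigma^2).
\]
\item[(b)] $C(\LQ,\sigma^2)=O(N\ln N\cdot2^{-N^\beta})$.
\item[(c)] For every dyadic rational $\theta\in(0,1)$ and all large $N$, there is a set $S$ of $\theta N$ coordinates such that $\LQ\cap\RR^S$ has rank $\theta N$ and volume at most $V(\LQ)^\theta e^{o(N)}$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:LQ}.
\end{IEEEproof}

\begin{rem}\label{rem:good}
The quantization goodness shown in \cite{LLLB} can be read off from (a) and (b). The squared distance from a point $x$ to $\LQ$ is at most $\min\{\|x\|^2,N4^q\}$. By Pinsker's inequality, the second moment of $\LQ$ per dimension is therefore at most $\sigma^2+4^q\sqrt{C(\LQ,\sigma^2)}=\sigma^2+o(1)$.
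\end{rem}

\section{The Dual of a Polar Lattice Is Not Good}
By Lemma \ref{lem:LQ}(a), the levels of $\LQ$ finer than $\delta$ carry a total rate $C(\delta\ZZ,\sigma^2)$, which is about $e^{-4\pi^2\sigma^2/\delta^2}$ for small $\delta$. In the dual, these information bits become the only parity checks on the coarse lattice $\delta^{-1}\ZZ^N$. Noise of variance $s^2$ causes rounding errors on that lattice at a rate of about $e^{-1/(8s^2\delta^2)}$. At the Poltyrev limit of the dual,
\[
s^2=\frac1{4\pi^2e^2\sigma^2},\qquad\text{so that}\qquad \frac1{8s^2}=\frac{e^2}{8}\cdot4\pi^2\sigma^2 .
\]
Because $e^2<8$, the errors outnumber the checks once $\delta$ is small. This argument uses only the rates of the levels, so we make it precise in that generality.

\begin{deft}\label{def:matched}
A sequence $L_N\subset\RR^N$ is capacity-matched if there are a fixed $\sigma>0$ and a fixed lattice $K\subset\RR^n$, with $n\mid N$, such that $\gamma_{L_N}(\sigma)\to2\pi e$ and, for arbitrarily small values of $\delta>0$,
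\[
\limsup_{N\to\infty}\frac nN\ln\big[L_N+(\delta K)^{N/n}:(\delta K)^{N/n}\big]\le C(\delta K,\sigma^2).
\]
\end{deft}

\begin{prop}\label{prop:matched}
The following sequences are capacity-matched.
\begin{enumerate}
\item[(a)] The polar lattices $\LQ$.
\item[(b)] Any multilevel lattices with $\gamma_{L_N}(\sigma)\to2\pi e$ whose multistage decoding error probability vanishes at noise variance $\sigma^2$, provided that they are built on segments of one fixed partition chain containing $\delta K$ for arbitrarily small $\delta$.
\item[(c)] Any $L_N'$ with $[L_N+L_N':L_N\cap L_N']=e^{o(N)}$, where $L_N$ is capacity-matched.
\end{enumerate}
\end{prop}

Part (b) includes the AWGN-good polar lattices of \cite{LYLW} on the chain of Sect.~II. The next lemma turns a shortage of parity checks into a strong converse. A fundamental region is understood to be a measurable set with exactly one point in each coset.

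\begin{lem}\label{lem:short}
Let $K\subset\RR^n$ be a lattice, let $f$ be a positive density on $\RR^n$ with $K$-periodization $f_K$, and put $H_f(K)=\E\ln\frac{f_K(X)}{f(X)}$ for $X\sim f$. Suppose that the lattices $L_N\subset\RR^N$ satisfy
\[
\limsup_{N\to\infty}\frac nN\ln\big[K^{N/n}:L_N\cap K^{N/n}\big]<H_f(K).
\]
\begin{enumerate}
\item[(a)] For some $c>0$ and all large $N$, every fundamental region of $L_N$ has probability at most $e^{-cN}$ under $f^{\otimes N/n}$.
\item[(b)] Suppose also that $f$ is a product of copies of a scalar density proportional to $e^{-\nu|x|^p}$, with entropy $h$, and that $\frac1N\ln V(L_N)\to h$. Then $\liminf G_p(L_N)>g_p$.
\end{enumerate}
\end{lem}

We can now state the main theorem. The proofs of all three statements of this section are in Appendix \ref{app:dual}.

\begin{ther}\label{thm:dual}
Let $L_N$ be capacity-matched, for example $L_N=\LQ$. For every $\gamma<16\pi/e$ there is $c>0$ such that, for large $N$,
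\[
P_e[L_N^*,\gamma]\ge1-e^{-cN}.
\]
Moreover,
\[
\liminf_{N\to\infty}G_2(L_N^*)>\frac1{2\pi e}.
\]
Since $16\pi/e=\frac8{e^2}\cdot2\pi e$, the duals $L_N^*$ are neither AWGN-good nor quantization-good.
\end{ther}

\begin{rem}
One can spoil the dual of any good quantizer by appending a single, very finely spaced coordinate. The defect in Theorem \ref{thm:dual} is a shortage of linearly many checks. Duality preserves the index in Proposition \ref{prop:matched}(c), so no passage to a sublattice or superlattice of index $e^{o(N)}$ repairs it. In particular, it does not depend on how the $o(N)$ unpolarized bits are assigned.
\end{rem}

\begin{rem}
A lattice is isodual if it is similar to its dual, as unimodular and symplectic lattices are. A sequence as in Proposition \ref{prop:matched}(b) is AWGN-good while its dual is not. Hence isodual lattices cannot reach the Poltyrev limit by multistage decoding along a fixed self-similar chain.
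\end{rem}

\section{The Theta Series of $\LQ$ and Its Dual}
We next bound the loss of $\LQ^*$ from above, and show that it cannot be seen in the growth rate of the distance spectrum. We use a converse to \eqref{eq:jensen}. It plays the role that Samorodnitsky's inequality \cite{Sam,HSS} plays for the weight enumerators of binary codes. It is only a tool here, and a full proof is included to keep the paper self-contained.

\begin{lem}\label{lem:reverse}
For every lattice $\Lambda$ and every $\sigma>0$,
\[
\ln\big(1+\epsilon_\Lambda(\sqrt e\,\sigma)\big)\le C(\Lambda,\sigma^2).
\]
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:reverse}.
\end{IEEEproof}

\begin{ther}\label{thm:flat}
At every fixed VNR below $2\pi$, the flatness factor of $\LQ$ is $O(N\ln N\cdot2^{-N^\beta})$. For every fixed $\gamma>8\pi$,
\[
P_e[\LQ^*,\gamma]=O(N\ln N\cdot2^{-N^\beta}).
\]
\end{ther}

\begin{rem}
The value $2\pi$ is optimal, since \eqref{eq:flat} gives $1+\epsilon_\Lambda(\sigma)\ge(\gamma_\Lambda(\sigma)/2\pi)^{N/2}$ for every $N$-dimensional lattice. The decay we obtain is slower than the exponential decay of the random lattices in \cite{LLBS}. Theorems \ref{thm:dual} and \ref{thm:flat} place the decoding threshold of $\LQ^*$ between 0.34 dB and 1.68 dB from the Poltyrev limit.
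\end{rem}

For $L\subset\RR^N$ and $u>0$, let $\mathcal N_L(u)$ be the number of points $x\in L$ with $\|x\|^2\le uNV(L)^{2/N}/(2\pi e)$. This ball has radius asymptotic to $\sqrt u$ times the effective radius of $L$, so its volume suggests $\mathcal N_L(u)\approx u^{N/2}$. Define
\[
r(u)=\begin{cases}u/(2e),&0<u\le e,\\[2pt] \frac12\ln u,&u\ge e.\end{cases}
\]

\begin{ther}\label{thm:count}
Let $L_N$ be a quantization-good sequence, or the sequence of its duals. Then $\limsup\frac1N\ln\mathcal N_{L_N}(u)\le r(u)$ for all $u>0$, and the limit exists and equals $r(u)$ for $u>e$. For the polar lattices and every $u>0$,
\[
\lim_{N\to\infty}\frac1N\ln\mathcal N_{\LQ}(u)=\lim_{N\to\infty}\frac1N\ln\mathcal N_{\LQ^*}(u)=r(u).
\]
\end{ther}

The proofs of Theorems \ref{thm:flat} and \ref{thm:count} are in Appendix \ref{app:theta}.

\begin{rem}
Thus the volume prediction holds, on the exponential scale, for every quantization-good lattice beyond $\sqrt e$ times its effective radius. Polar lattices show that $\sqrt e$ cannot be lowered. They have exponentially many vectors shorter than any fixed fraction of the effective radius. Since $\LQ$ is quantization-good and $\LQ^*$ is not, the growth rate of the distance spectrum does not determine quantization goodness.
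\end{rem}

\section{The distortion measure does matter}
A random lattice is good for each $p$-th power distortion, provided that the quantizer searches for the nearest point in the corresponding norm. In view of \cite{Sasoglu}, one might expect the same of $\LQ$. However, the fine levels of $\LQ$ have just enough rate for a Gaussian error, whose Fourier transform decays very quickly. The optimal error density for $p\ne2$ has a more slowly decaying transform, and Lemma \ref{lem:short} applies again.

\begin{ther}\label{thm:lp}
For every $1\le p<\infty$ with $p\neq2$,
\[
\liminf_{N\to\infty}G_p(\LQ)>g_p .
\]
\end{ther}
\begin{IEEEproof}
See Appendix \ref{app:lp}.
\end{IEEEproof}

\section{Conclusion}
The polar lattice quantizer shares the optimal flatness threshold of random lattices, but its goodness survives neither duality nor a change to another $p$-th power distortion. Both failures come from matching the rate of each level to its Gaussian capacity. We have not determined the exact decoding threshold of $\LQ^*$ within $[16\pi/e,8\pi]$. The quantization losses in Theorems \ref{thm:dual} and \ref{thm:lp} are only shown to be positive, and they may be numerically small.

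\appendices

\section{Proof of Lemma \ref{lem:LQ}}\label{app:LQ}
We first estimate the rates uniformly over the levels. Fix $l\ge0$ and a suffix $w\in\{0,1\}^l$. Let $R_j(w)$ be the fraction of $b\in\{0,1\}^{m-l}$ with $(b,w)\in\mathcal I_j$. By \eqref{eq:Z}, one polarization step replaces $1-Z$ by at least $(1-Z)^2$. So $(b,w)\notin\mathcal I_j$ implies $I(W_j^b)\le2(1-Z(W_j^b))\le2^{1-N^\beta/2^l}$. Averaging over $b$ gives
\begin{equation}\label{eq:Rlow}
R_j(w)\ge I(W_j)-2^{1-N^\beta/2^l}.
\end{equation}

For the upper bound we use the two-stage argument of \cite{AT}. Choose $\beta'\in(\beta,\frac12)$ and $\kappa>0$ with $\beta'(1-\kappa)>\beta$. Put $k=\lceil\kappa m\rceil$ and $\zeta=2^{-\rho k}$. By \eqref{eq:Z}, \eqref{eq:rough} and Markov's inequality,
\[
\Pr(Z_k\le\zeta)\le\frac{I(W_j)}{1-\zeta},\qquad \Pr(\zeta<Z_k<1-\zeta)=O(\sqrt\zeta).
\]
Outside these two events, the quantity $A=-\log_2(1-Z^2)$ is at least $\rho k-1$ at time $k$. By \eqref{eq:Z}, a step $0$ at least doubles $A$, and a step $1$ lowers it by at most one.

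Split the remaining steps into a bounded number $B$ of blocks, each of length $\Theta(m)$ and at most $(\rho k-1)/2$. By Hoeffding's inequality, with probability $1-N^{-\Omega(1)}$ every block has a fraction at least $\beta'$ of zeros. A block of length $\ell$ with $z\ge1$ zeros takes a value $A\ge2\ell$ to at least $2^z(A-\ell)\ge2^{z-1}A$. The final value is thus at least $2^{\beta'(m-k)-B}>N^\beta$, and the index is frozen. Together with \eqref{eq:Rlow} for $l=0$, this shows that, uniformly in $j$,
\begin{equation}\label{eq:R}
|\mathcal I_j|/N=I(W_j)+O(N^{-c})\quad\text{for some }c>0.
\end{equation}

\emph{(a)} We have $I(W_j)\ln2=C(2^{j+1}\ZZ,\sigma^2)-C(2^j\ZZ,\sigma^2)$ \cite{FTC}. There are $O(\ln N)$ levels, and $C(2^{-q}\ZZ,\sigma^2)=e^{-\Omega(N)}$ by \eqref{eq:jensen}. From \eqref{eq:LQ} and \eqref{eq:R},
\[
\frac1N\ln V(\LQ)=q\ln2-\ln2\sum_j\frac{|\mathcal I_j|}N=h(2^q\ZZ,\sigma^2)+o(1)\to h(\sigma^2).
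\]
This is the statement on the VNR. The lattice $\LQ+\delta\ZZ^N$ has the basis $\min\{\delta_i,\delta\}\mathbf g_i$. Therefore
\[
\frac1N\ln[\LQ+\delta\ZZ^N:\delta\ZZ^N]=\ln2\sum_{j:\,2^j<\delta}\frac{|\mathcal I_j|}N\to C(\delta\ZZ,\sigma^2).
\]

\emph{(b)} We use a chain rule similar to the leakage bound in \cite{LYL}. Let $X\sim f_\sigma$ on $\RR^N$ and $T=XG_N^{-1}$, with the inverse taken over $\ZZ$. This change of variables preserves volume. It identifies $X\bmod\LQ$ with $(T_i\bmod\delta_i)_i$, and $X\bmod2^j$ with $T\bmod2^j$. Let $T_{i,j}=\lfloor T_i/2^j\rfloor\bmod2$. Then $X\bmod\LQ$ consists of $T\bmod2^{-q}$ and the digits $T_{i,j}$ with $i\notin\mathcal I_j$.

Write $X=2^j(v+\xi)$ with $v\in\ZZ^N$ and $\xi\in[0,1)^N$. Then $\lfloor T/2^j\rfloor=vG_N^{-1}+\lfloor\xi G_N^{-1}\rfloor$, which equals $vG_N$ modulo 2, up to a function of $\xi$. For uniform inputs $b$, the outputs of $N$ uses of $W_j$ are equivalent to $(\xi,\,b+v\bmod2)$, and the second component is independent of $(v,\xi)$. It follows that
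\[
H\big(T_{i,j}\,\big|\,(T_{i',j})_{i'<i},\ T\bmod2^j\big)=\big(1-I(W_j^i)\big)\ln2 .
\]
Apply the chain rule to the frozen digits, ordered by $j$ and then by $i$. Conditioning also on the earlier information digits can only lower each entropy. Hence
\[
C(\LQ,\sigma^2)\le N\,C(2^{-q}\ZZ,\sigma^2)+\ln2\sum_j\sum_{i\notin\mathcal I_j}I(W_j^i).
\]
The double sum has at most $2qN$ terms, each at most $2\cdot2^{-N^\beta}$ by \eqref{eq:Z}.

\emph{(c)} Choose $l$ with $\theta2^l\in\ZZ$. Let $S$ consist of the indices whose last $l$ bits represent an integer below $\theta2^l$. The row $\mathbf g_i$ is supported on the indices obtained from $i$ by clearing bits, and $S$ is closed under clearing bits. So $\{\mathbf g_i:i\in S\}$ is a basis of $\ZZ^S$, and $\LQ\cap\RR^S$ has volume $\prod_{i\in S}\delta_i$. By \eqref{eq:Rlow},
\[
\frac1{|S|}\sum_{i\in S}\ln\delta_i\le q\ln2-\ln2\sum_jI(W_j)+o(1)=h(\sigma^2)+o(1).
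\]
Part (a) completes the proof. \hfill$\blacksquare$

\section{Proofs of Proposition \ref{prop:matched}, Lemma \ref{lem:short} and Theorem \ref{thm:dual}}\label{app:dual}
Throughout this appendix, $t=N/n$.

\begin{IEEEproof}[Proof of Proposition \ref{prop:matched}]
Part (a) is Lemma \ref{lem:LQ}(a). For (b), take $\delta K$ in the chain. The first stages of the decoder recover the transmitted point modulo $(\delta K)^t$ from the received vector modulo $(\delta K)^t$. Thus $(L_N+(\delta K)^t)/(\delta K)^t$ is a code with vanishing error probability for $t$ uses of the mod-$\delta K$ channel. By Fano's inequality its rate is at most $C(\delta K,\sigma^2)+o(1)$. For (c), replacing $L_N$ by $L_N'$ changes the volume and the index in Definition \ref{def:matched} by factors $e^{o(N)}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:short}]
(a) Let $J=[K^t:L_N\cap K^t]$, and choose $a$ with $\limsup\frac1t\ln J<a<H_f(K)$. Write $F=f^{\otimes t}$ and $F_K=f_K^{\otimes t}$, and let $\mathcal R$ be a fundamental region of $L_N$.

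Each coset of $K^t$ splits into $J$ cosets of $L_N\cap K^t$, so it contains at most $J$ points of $\mathcal R$. The function $F_K$ is $K^t$-periodic and has integral one over a period. Hence $\int_{\mathcal R}F_K\le J$. For $X\sim F$ we obtain
\[
\Pr(X\in\mathcal R)\le Je^{-ta}+\Pr\Big(\ln\frac{F_K(X)}{F(X)}<ta\Big).
\]
The first term is exponentially small. The logarithm in the second is a sum of $t$ nonnegative i.i.d.\ variables with mean $H_f(K)>a$. By Chernoff's bound, that term is exponentially small too.

(b) The scalar density has $p$-th absolute moment $D=1/(\nu p)$, and direct computation gives $De^{-ph}=g_p$. Let $\mathcal R$ consist of coset representatives of least $\ell_p$ norm. Put $\mathcal B=\{x:\|x\|_p^p\le N(D+\kappa)\}$ with $\kappa=c/(2\nu)$. On $\mathcal B$ we have $F\ge e^{-N(h+\nu\kappa)}$, so (a) gives
\[
\operatorname{vol}(\mathcal R\cap\mathcal B)\le e^{N(h-c/2)}=V(L_N)\,e^{-cN/2+o(N)}.
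\]
All but an exponentially small fraction of the inputs therefore have distortion above $D+\kappa$ per coordinate. Thus $\liminf G_p(L_N)\ge(D+\kappa)e^{-ph}>g_p$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:dual}]
Fix any $s$ with
\begin{equation}\label{eq:s}
s^2>\frac1{32\pi^2\sigma^2}.
\end{equation}
Let $d$ be the minimum distance of $K^*$. Put $K'=(\delta K)^*=\delta^{-1}K^*$, and take $y\in K'$ of length $d/\delta$. Keeping two terms of the periodization, for $X\sim f_s$ on $\RR^n$ we get
\[
H_{f_s}(K')\ge\E\ln\Big(1+\frac{f_s(X-y)}{f_s(X)}\Big)\ge\mathsf Q\Big(\frac d{2s\delta}\Big)\ln2=\exp\Big(-\frac{(1+o(1))d^2}{8s^2\delta^2}\Big)
\]
as $\delta\to0$. On the other hand, \eqref{eq:flat} and \eqref{eq:jensen} give
\[
C(\delta K,\sigma^2)\le\sum_{z\in K^*\setminus\{0\}}e^{-4\pi^2\sigma^2\|z\|^2/\delta^2}=O\big(e^{-4\pi^2\sigma^2d^2/\delta^2}\big).
\]
By \eqref{eq:s}, we can fix a small $\delta$ as in Definition \ref{def:matched} with $C(\delta K,\sigma^2)<H_{f_s}(K')$.

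The dual of $L_N+(\delta K)^t$ is $L_N^*\cap K'^t$. Consequently
\[
[K'^t:L_N^*\cap K'^t]=[L_N+(\delta K)^t:(\delta K)^t],
\]
and Lemma \ref{lem:short} applies to $L_N^*$, $K'$ and $f_s$. By part (a), the Voronoi region of $L_N^*$ has probability at most $e^{-cN}$ under $f_s$. The region is star-shaped, so the same bound holds for every larger variance.

We have $V(L_N^*)^{2/N}\to1/(2\pi e\sigma^2)$. At VNR $\gamma$ the noise variance therefore tends to $1/(2\pi e\sigma^2\gamma)$. This exceeds $1/(32\pi^2\sigma^2)$ exactly when $\gamma<16\pi/e$, and choosing $s^2$ between the two values proves the first claim.

For the second claim take $s^2=1/(4\pi^2e^2\sigma^2)$. It satisfies \eqref{eq:s} because $e^2<8$, and $\frac1N\ln V(L_N^*)\to h(s^2)$. Apply Lemma \ref{lem:short}(b) with $p=2$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:reverse}}\label{app:reverse}
We differentiate in the order of a R\'enyi entropy along the heat flow, as in the proof of hypercontractivity \cite{Gross}. The derivative is controlled by a symmetry about half-lattice points, related to the one used in \cite{RSD}, and by a correlation bound of the type proved in \cite{KO}.

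\emph{Step 1: reduction to a differential inequality.} Let $\Phi=f_{\sqrt t,\Lambda}$ and $\varphi=\ln\Phi$. For $1<\alpha\le2$, with integrals over $\RR^n/\Lambda$, put
\[
M=\int\Phi^\alpha,\qquad \Psi=\frac{\Phi^\alpha}M,\qquad h_\alpha(t)=\frac{\ln M}{1-\alpha},\qquad A=\int\Psi\|\nabla\varphi\|^2 .
\]
We have $\partial_t\Phi=\frac12\Phi(\Delta\varphi+\|\nabla\varphi\|^2)$ and, integrating by parts, $\int\Psi\Delta\varphi=-\alpha A$. Differentiation then gives
\[
\partial_th_\alpha=\frac{\alpha A}2,\qquad \partial_\alpha h_\alpha=-\frac{\mathbb D(\Psi\|\Phi)}{(\alpha-1)^2},
\]
where $\mathbb D$ is the Kullback--Leibler divergence. We will prove that
\begin{equation}\label{eq:key}
\mathbb D(\Psi\|\Phi)\le\frac t2(\alpha\ln\alpha-\alpha+1)A.
\end{equation}
The curve $t(\alpha)=e\sigma^2\alpha^{-1/(\alpha-1)}$ satisfies $t'/t=\frac{\alpha\ln\alpha-\alpha+1}{\alpha(\alpha-1)^2}$. So \eqref{eq:key} shows that $h_\alpha(t(\alpha))$ is nondecreasing. Its limit as $\alpha\downarrow1$ is $h(\Lambda,\sigma^2)$, and its value at $\alpha=2$ is $-\ln f_{\sqrt e\sigma,\Lambda}(0)$. By \eqref{eq:flat}, this proves the lemma. By scaling, it remains to prove \eqref{eq:key} for $t=1$.

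\emph{Step 2: a symmetric decomposition.} Let $(\lambda,X)\in\Lambda\times\RR^n$ have the joint density
\[
f_1(x)f_1(\lambda-x)\Phi(x)^{\alpha-2}/M .
\]
Then $X$ has density $f_1F$ with $F=\Phi^{\alpha-1}/M$, and $X\bmod\Lambda$ has density $\Psi$. The function $\Phi$ is even and periodic. Hence the conditional law of $X$ given $\lambda$ is invariant under $x\mapsto\lambda-x$, while $\nabla\varphi$ changes sign under this map. Therefore
\begin{equation}\label{eq:mean}
\E[\nabla\varphi(X)\mid\lambda]=0.
\end{equation}
The ratio $\Phi/f_1$ is a sum of exponentials of affine functions, so it is log-convex and $\nabla^2\varphi\succeq-I$. The negative logarithm of the conditional density thus has Hessian $2I+(2-\alpha)\nabla^2\varphi\succeq\alpha I$. By the Brascamp--Lieb inequality \cite{BL}, every smooth $v$ satisfies
\begin{equation}\label{eq:BL}
\Var[v(X)\mid\lambda]\le\alpha^{-1}\E[\|\nabla v(X)\|^2\mid\lambda].
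\end{equation}

\emph{Step 3: a correlation bound.} For $0<s<1$, let $Y_s=sX+\sqrt{s(1-s)}\,B$, where $B$ is an independent standard Gaussian vector. Condition on $\lambda$ and fix a coordinate $i$. Put $u(Y_s)=\E[\partial_i\varphi(X)\mid Y_s]$ and $v(X)=\E[u(Y_s)\mid X]$. Both functions are bounded, and both have mean zero by \eqref{eq:mean}.

Gaussian integration by parts gives $\nabla v(X)=\sqrt{s/(1-s)}\,\E[B\,u(Y_s)\mid X]$. By Bessel's inequality, $\|\nabla v(X)\|^2\le\frac s{1-s}\Var[u\mid X]$. Now \eqref{eq:BL} yields $\E v^2\le\frac s{\alpha(1-s)}(\E u^2-\E v^2)$, that is,
\[
\E v^2\le\eta_s\,\E u^2,\qquad \eta_s=\frac s{s+\alpha(1-s)}.
\]
Since $\E u^2=\E[v\,\partial_i\varphi]$, the Cauchy--Schwarz inequality gives $\E u^2\le\eta_s\E(\partial_i\varphi)^2$. Sum over $i$, average over $\lambda$, and remove the conditioning by Jensen's inequality. The result is
\begin{equation}\label{eq:corr}
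\E\big\|\E[\nabla\varphi(X)\mid Y_s]\big\|^2\le\eta_sA.
\end{equation}

\emph{Step 4: integration.} Let $P_s$ denote convolution with $f_{\sqrt s}$, and let $F_s=P_{1-s}F$. The function $s\mapsto P_s(F_s\ln F_s)(0)$ equals $0$ at $s=0$ and $\mathbb D(\Psi\|\Phi)$ at $s=1$. Its derivative is $\frac12P_s(\|\nabla F_s\|^2/F_s)(0)$.

The vector $Y_s$ has density $f_{\sqrt s}F_s$. Given $Y_s=y$, the density of $X$ is $F(x)f_{\sqrt{1-s}}(x-y)/F_s(y)$. Hence $\nabla F_s(y)/F_s(y)=(\alpha-1)\E[\nabla\varphi(X)\mid Y_s=y]$. By \eqref{eq:corr},
\[
\mathbb D(\Psi\|\Phi)\le\frac{(\alpha-1)^2A}2\int_0^1\eta_s\,ds=\frac12(\alpha\ln\alpha-\alpha+1)A,
\]
which is \eqref{eq:key}. \hfill$\blacksquare$

\section{Proofs of Theorems \ref{thm:flat} and \ref{thm:count}}\label{app:theta}
\begin{IEEEproof}[Proof of Theorem \ref{thm:flat}]
Lemmas \ref{lem:LQ}(b) and \ref{lem:reverse} give $\epsilon_{\LQ}(\sqrt e\sigma)=O(N\ln N\cdot2^{-N^\beta})$, and $\gamma_{\LQ}(\sqrt e\sigma)\to2\pi$. For $s^2=1/(16\pi^2e\sigma^2)$, the union bound on the error probability of $\LQ^*$ is
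\[
\sum_{y\in\LQ^*\setminus\{0\}}e^{-\|y\|^2/(8s^2)}=\epsilon_{\LQ}(\sqrt e\sigma),
\]
and $\gamma_{\LQ^*}(s)\to8\pi$. Both claims follow by monotonicity in the noise variance.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:count}]
Scale $L=L_N$ to unit volume. For a lattice $M$ of rank $k$, let $\psi_M(a)=\sum_{x\in M}e^{-\pi\|x\|^2/a}$. Poisson summation gives
\begin{equation}\label{eq:poisson}
a^{-k/2}\psi_M(a)=\psi_{M^*}(1/a)/V(M).
\end{equation}
The left side is therefore nonincreasing in $a$ and at least $1/V(M)$.

\emph{Step 1: $\psi_L(1)=\psi_{L^*}(1)=e^{o(N)}$.} The first equality is \eqref{eq:poisson}, so we may assume that $L$ is the quantization-good member of the pair. Let $U$ be uniform on its Voronoi region and let $s^2=G_2(L)$. The divergence of $U$ from $f_s$ is $\Delta=\frac N2\ln(2\pi es^2)=o(N)$. By Talagrand's inequality \cite{Tal}, $U$ can be coupled with $X\sim f_s$ so that $\E\|U-X\|^2\le2s^2\Delta$.

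Add independent Gaussian noise of variance $\tau s^2$ to both vectors, where $\tau>0$. The first remains uniform modulo $L$. By data processing and the joint convexity of divergence,
\[
C(L,(1+\tau)s^2)\le\frac{\E\|U-X\|^2}{2\tau s^2}\le\frac\Delta\tau .
\]
With $a=2\pi e(1+\tau)s^2\ge1$, Lemma \ref{lem:reverse} says that $\psi_{L^*}(1/a)\le e^{\Delta/\tau}$. Hence $\psi_L(1)\le\psi_L(a)\le a^{N/2}e^{\Delta/\tau}$. Since $a\to1+\tau$ and $\tau$ is arbitrary, the claim follows.

\emph{Step 2: upper bound.} For $a\ge1$,
\[
\mathcal N_L(u)\le\psi_L(a)\,e^{uN/(2ea)}\le a^{N/2}e^{uN/(2ea)+o(N)}.
\]
The choice $a=\max\{1,u/e\}$ gives the exponent $r(u)$.

\emph{Step 3: lower bound.} Suppose that $M\subseteq L$ has rank $k=\theta N$ and volume at most $e^{o(N)}$. By Step 1, $\psi_M(1)=e^{o(N)}$. Then \eqref{eq:poisson} gives $\psi_M(a)=a^{k/2}e^{o(N)}$ for every $a\ge1$.

Fix $a>1$ and draw $X\in M$ with probabilities $e^{-\pi\|x\|^2/a}/\psi_M(a)$. For small $|\tau|$,
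\[
\E\,e^{\tau\pi\|X\|^2/a}=\frac{\psi_M(a/(1-\tau))}{\psi_M(a)}=(1-\tau)^{-k/2}e^{o(N)}.
\]
By Chernoff's bound, $\pi\|X\|^2/a=k/2+o(N)$ with probability tending to one. Each point in this shell has probability $(ea)^{-k/2}e^{o(N)}$. Counting these points gives
\begin{equation}\label{eq:lower}
\liminf\frac1N\ln\mathcal N_L(u)\ge\frac\theta2\ln(ea)\qquad\text{whenever }u>\theta ae.
\end{equation}
For $u>e$, take $M=L$ and let $a\uparrow u/e$. This proves the general statement.

For $u\le e$ and $L=\LQ$, Lemma \ref{lem:LQ}(c) supplies $M$ for every dyadic $\theta\in(0,1)$. It also does so for $L=\LQ^*$. Indeed, $\LQ^*\cap\RR^{S^c}$ is dual to the projection of $\LQ$ onto $\RR^{S^c}$, so it has rank $N-|S|$ and volume $V(\LQ\cap\RR^S)/V(\LQ)$. In both cases let $a\downarrow1$ and then $\theta\uparrow u/e$ in \eqref{eq:lower}. The bound tends to $u/(2e)$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lp}}\label{app:lp}
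Let $f(x)\propto e^{-\nu|x|^p}$ be the scalar density with entropy $h(\sigma^2)$, and let $\hat f(\omega)=\E e^{i\omega X}$ for $X\sim f$. Let $C_f(\delta)$ be the divergence of $X\bmod\delta$ from the uniform law. Then $H_f(\delta\ZZ)=h(\sigma^2)-\ln\delta+C_f(\delta)$. For $\delta=2^{-j}$, Lemma \ref{lem:LQ}(a) gives
\[
\frac1N\ln[\delta\ZZ^N:\LQ\cap\delta\ZZ^N]=\frac1N\ln[\LQ+\delta\ZZ^N:\LQ]\to h(\sigma^2)-\ln\delta+C(\delta\ZZ,\sigma^2).
\]
By Lemma \ref{lem:short}(b), it suffices to find one $j$ with $C_f(2^{-j})>C(2^{-j}\ZZ,\sigma^2)$.

Put $\omega_j=2\pi\cdot2^j$. Pinsker's inequality gives $C_f(2^{-j})\ge\frac12|\hat f(\omega_j)|^2$, and \eqref{eq:jensen} gives $C(2^{-j}\ZZ,\sigma^2)=O(e^{-\sigma^2\omega_j^2})$. So it is enough to show that $|\hat f(\omega_j)|\ge e^{-o(\omega_j^2)}$ along a subsequence.

If $p$ is not an even integer, this follows from P\'olya's formula \cite{Polya}:
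\[
\lim_{\omega\to\infty}\omega^{p+1}\int_\RR e^{-|x|^p+i\omega x}\,dx=2\Gamma(p+1)\sin\frac{\pi p}2\neq0.
\]

Let $p\ge4$ be even, and put $p'=p/(p-1)<2$. The saddle-point expansion \cite{Senouf} has the form
\[
\hat f(\omega)=A\,\omega^{-\frac{p-2}{2p-2}}\,e^{-a\omega^{p'}}\big(\cos(b\omega^{p'}+c)+o(1)\big),\qquad \omega\to\infty,
\]
with constants $A,a,b>0$ and $c\in\RR$. It remains to rule out $\cos(b\omega_j^{p'}+c)\to0$.

Suppose that this limit holds. The positive numbers $y_j=b(\omega_{j+1}^{p'}-\omega_j^{p'})/\pi$ then differ from the nearest integers by amounts $\varepsilon_j\to0$. They form a geometric sequence with ratio $2^{p'}$, so $y_{j+p-1}=2^py_j$. The difference $\varepsilon_{j+p-1}-2^p\varepsilon_j$ is thus an integer tending to zero, and it vanishes for large $j$. Together with $\varepsilon_j\to0$, this forces $\varepsilon_j=0$ for large $j$. Then $2^{p/(p-1)}=y_{j+1}/y_j$ is rational, which is false. \hfill$\blacksquare$

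\end{document}
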